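# Zero-Outage Limits of Optical Fiber MIMO Channels With Finite Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $M$ transmit and $N$ receive channels of a lossless fiber with $n$ channels are addressed, and that $k=M+N-n>0$. The resulting Jacobi multiple-input multiple-output (MIMO) channel supports every rate below $k\log(1+\rho)$ with no outage, where $\rho$ is the signal-to-noise ratio (SNR). We ask how much of this rate survives when the blocklength $L$ is comparable to $M$ and a deterministic code must protect every message against every crosstalk realization, which only the receiver knows. Let $k/M\to c\in(0,1)$ and $L/M\to\beta$. For $\beta>1-c$, we determine the logarithm of the largest code size, which has order $M^2$, within $\mathcal O(M\log M)$. The answer is a harmonic mean over random projections, maximized over the singular values of one codeword. The rate per unfaded channel stays strictly below $\log(1+\rho)$, although nothing is lost if the error probability is averaged over messages. For error probabilities below $1/2$, no communication is possible when $L\le n-N$, and the rate jumps to a positive value within a window of order $M/\log M$. When $\beta$ exceeds a threshold depending on $c$ and $\rho$, the limiting rate is an explicit logarithmic energy. For all $\beta,\rho\ge1$, the loss equals $\frac{c}{2\beta}\log\min\{\beta,\rho\}$ up to $K_c/\beta$, where $K_c$ depends only on $c$.

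## I. Introduction

Space division multiplexing sends parallel streams through the modes or cores of one fiber. Under strong crosstalk and negligible loss, the channel matrix is a corner of a Haar unitary matrix [1], [2]. Dar *et al.* [2] found a feature of this Jacobi model that has no Rayleigh counterpart. If $k=M+N-n>0$, then $k$ singular values equal one in every realization, so the outage probability vanishes below the rate $k\log(1+\rho)$. The transmitter does not know where the unfaded subspace lies, but by the compound channel theorem of Root and Varaiya [3] this costs nothing with infinite blocklength.

Finite blocklength (FBL) theory [4] was developed for fixed MIMO dimensions by Yang *et al.* [5] and by Collins and Polyanskiy [6]. Hoydis *et al.* [7] let the dimensions grow with the blocklength. Zhang *et al.* [8] carried this regime over to the Jacobi model and bounded the optimal error probability near the ergodic capacity. They average the error over the channel and restrict attention to $M+N\le n$, where zero outage is impossible. On the worst-case side, Polyanskiy [9] studied the dispersion of fixed discrete compound channels. Tavildar and Viswanath [10] characterized universal space-time codes at high SNR, and Ordentlich and Erez [11] approached the compound MIMO capacity within a gap that depends on the dimension. To our knowledge, the following question has not been addressed.

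*What rate can a fiber with many channels guarantee, for every message and every crosstalk realization, with a code whose length is comparable to the number of channels?*

*Challenges:* The unknown subspace has order $M^2$ parameters, as many as the codeword has symbols. For any given codeword, some realization therefore selects its weakest directions. Different realizations weaken different codewords, so the weak codewords cannot simply be expurgated. This affects the first-order rate, and a central limit theorem for the information density does not detect it.

*Contributions:* For deterministic codes, maximal error probability, and $k$, $n-N$, $L$ growing at the same pace, we prove the following.

(i) Above the minimum blocklength, the largest zero-outage code size is given by a harmonic-mean formula, with a strong converse (Theorem 1). The rate per unfaded channel is strictly below $\log(1+\rho)$, by at most one nat (Theorem 3).

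(ii) For error probabilities below $1/2$, the minimum blocklength for a positive rate is $n-N$, up to a window of order $M/\log M$ (Theorem 4).

(iii) When $L/M$ exceeds a threshold, codewords with orthogonal rows solve the maximization in the formula, and the limiting rate is explicit (Theorem 2). For all $\beta,\rho\ge1$, we find the total loss up to $K_cM^2$ nats (Theorem 5). For $\rho\ge1$, this shows that the threshold has the correct order in $\rho$.

Several tools come from earlier work. The converse is a form of the meta-converse [4]. Combining a Chernoff bound with the removal of confusable pairs follows the treatment of arbitrarily varying channels by Csiszár and Körner [12]. The upper bound in Theorem 4 adapts the rank criterion [13] and the rank-metric Singleton argument [14]. Lemma 3 uses the column selection inequality of Guruswami and Sinop [15]. Codewords with orthogonal rows are familiar from noncoherent communication [16], and their high-SNR rate loss is known in joint sensing and communication [17].

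*Paper Outline:* Section II formulates the problem and Section III states the results. Section IV evaluates the explicit expressions and Section V concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(XY^H)$. Differential entropy and relative entropy are $h(\cdot)$ and $\mathrm{KL}(\cdot\|\cdot)$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The *orbit* of $X$ is the set of all $UXV$ with $U,V$ unitary. A function or law is *bi-invariant* if these multiplications preserve it. The constant $K$ may change from line to line.

## II. System Model and Problem Formulation

### A. System Model

Over $L$ channel uses, the receiver observes

$$\sqrt\rho\,HS+W,\tag{1}$$

where $H$ is the upper left $N\times M$ corner of an $n\times n$ Haar unitary matrix and $W$ is standard Gaussian. Only the receiver knows $H$. As in [8], codewords belong to

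$$\mathcal S=\{S\in\mathbb C^{M\times L}:\|S\|_F^2\le ML\}.$$

We write

$$k=M+N-n,\qquad q=n-N=M-k,\qquad \theta=\frac{\rho}{1+\rho},$$

and assume $k,q\ge1$.

### B. Zero-Outage Codes

For a codebook $\mathcal C=\{S_1,\dots,S_G\}\subset\mathcal S$, let

$$e(\mathcal C,H)=\inf_{\text{decoders}}\ \max_m\ \mathbb P(\hat m\ne m\mid m,H).$$

Given $\varepsilon\in(0,1)$, the code has *zero outage* if $e(\mathcal C,H)\le\varepsilon$ with probability one.

Let $p_X$ be the density of $X+W$. Pinsker's inequality bounds the total variation distance by

$$\mathrm{TV}(p_X,p_{X'})\le\|X-X'\|_F.\tag{2}$$

**Lemma 1.** *Let $\mathcal P=\{P\in\mathbb C^{k\times M}:PP^H=I_k\}$. A code has zero outage if and only if $e(\mathcal C,P)\le\varepsilon$ on every channel*

$$Y=\sqrt\rho\,PS+W,\qquad P\in\mathcal P.\tag{3}$$

*Proof:* By (2), $e(\mathcal C,H)$ is continuous in $H$. Zero outage thus means that $e(\mathcal C,H)\le\varepsilon$ for every corner of a unitary matrix. Each $P\in\mathcal P$, padded with $n-M$ zero rows, is such a corner.

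Conversely, a corner satisfies $H^HH=I-H_1^HH_1$, where $H_1$ has $q$ rows. Choose $P\in\mathcal P$ with $H_1P^H=0$. Then $PH^H$ has orthonormal rows and $PH^HH=P$. Multiplying (1) by $PH^H$ gives (3). ∎

### C. Problem Formulation

Let $G^*$ be the largest size of a zero-outage code. We study the rate per unfaded channel,

$$R^*=\frac{\log G^*}{kL}.$$

For fixed dimensions, $R^*\to\log(1+\rho)$ as $L\to\infty$ [2], [3].

## III. Main Results

**Assumption A.** The parameters $\rho>0$ and $\varepsilon\in(0,1)$ are fixed, and $M\to\infty$ with $k/M\to c\in(0,1)$ and $L/M\to\beta\in(0,\infty)$.

### A. The Largest Zero-Outage Code

For $X\in\mathbb C^{k\times L}$ and independent Haar unitary matrices $U,V$, define the mutual information

$$F(X)=I(UXV;\,UXV+W).\tag{4}$$

With $P$ uniform on $\mathcal P$, put

$$\Psi(S)=-\log\mathbb E_P\Big[e^{-F(\sqrt\rho\,PS)}\Big],\qquad \Psi^*=\max_{S\in\mathcal S}\Psi(S).\tag{5}$$

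Both $F$ and $\Psi$ depend only on the singular values of their arguments.

**Theorem 1.** *Let Assumption A hold. If $\beta>1-c$, then*

$$\log G^*=\Psi^*+\mathcal O(M\log M).\tag{6}$$

*If $\beta=1-c$ and $(L-q)(\log M)/M\to\infty$, then $\log G^*=\Psi^*+\mathcal O(M^{3/2})$.*

*Proof:* See Appendix A. ∎

The formula has a packing interpretation. A codeword received as $X$ occupies a fraction of about $e^{-F(X)}$ of the output space, and these fractions must sum to at most one for every $P$. Averaging over $P$ gives the harmonic mean in (5). Theorem 1 shows that this averaged constraint is also sufficient.

**Remark 1 (Comparison with the average error probability).** If the error is averaged over messages, then for every $\beta>0$ each rate below $\log(1+\rho)$ is achievable simultaneously for all $P$. To see this, draw i.i.d. Gaussian codewords of variance slightly below one, and replace those outside $\mathcal S$ by zero. For fixed $P$, the optimal success probability $G^{-1}\int\max_m p_{\sqrt\rho PS_m}$ has mean tending to one by Shannon's theorem. Changing one codeword changes it by at most $1/G$. By McDiarmid's inequality, it falls $\delta$ below its mean with probability at most $e^{-2G\delta^2}$. A union bound over a net of $\mathcal P$ of size $e^{\mathcal O(M^2\log M)}$, together with (2), completes the argument. The losses below are therefore the price of protecting every message.

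### B. Explicit Rate for Long Codes

Call $S$ *unitary* if $SS^H=LI_M$. Then $X=\sqrt\rho PS$ satisfies $XX^H=\rho LI_k$ for every $P$. Let $F_U$ denote the value of $F$ on matrices with $XX^H=\rho LI_k$.

For $\alpha\in(0,1)$ and $\rho\ge0$, let $\nu_\rho$ be the limiting eigenvalue distribution of $(X+W)(X+W)^H/L$ for such $X$, as $k/L\to\alpha$. By Dozier and Silverstein [18], the limit exists almost surely, and $u=\alpha\int(x-z)^{-1}d\nu_\rho(x)$ is the branch of

$$zu^3+(2z-1+\alpha)u^2+(z-1-\rho+2\alpha)u+\alpha=0\tag{7}$$

with $u\sim-\alpha/z$ at infinity. In particular, $\nu_0$ is the Marčenko–Pastur law. Define

$$\mathcal E_\alpha(\nu)=(1-\alpha)\int\log x\,d\nu(x)+\alpha\iint\log|x-y|\,d\nu(x)\,d\nu(y).\tag{8}$$

**Proposition 1.** *If $\rho>0$, $k\to\infty$, and $k/L\to\alpha\in(0,1)$, then*

$$\frac{F_U}{kL}\to C_U(\alpha,\rho):=\mathcal E_\alpha(\nu_\rho)-\mathcal E_\alpha(\nu_0)<\log(1+\rho).\tag{9}$$

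*Uniformly in $\alpha$ and $\rho$,*

$$C_U(\alpha,\rho)=\log(1+\rho)-\alpha\ell(\rho)+\mathcal O(\alpha),\qquad \ell(\rho)=\frac12\Big[\log\frac{(1+\rho)^2}{1+2\rho}-\theta^2\Big].\tag{10}$$

*For fixed $\rho$, the remainder is $o(\alpha)$ as $\alpha\to0$.*

*Proof:* See Appendix B. ∎

The limit in (9) is an instance of the known link between invariant matrix denoising and rectangular free entropy [19]–[21]. We include a direct proof for the complex case. The next theorem shows that no other codeword spectrum does better when the code is long.

**Theorem 2.** *There is an absolute constant $K_0$ such that, with $\gamma=\min\{k,q\}/M$, the condition*

$$\frac LM\ge K_0\frac{(1+\rho)^2}{\rho\gamma^2}\tag{11}$$

*implies $F_U\le\Psi^*\le F_U+\log2$. Consequently, under Assumption A and (11),*

$$R^*\to C_U(c/\beta,\rho).$$

*Proof:* See Appendix C. ∎

### C. Bounds and Minimum Blocklength

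Set $p_0=2/\big(1+\sqrt{1+4(1-c)\rho}\big)$ and

$$\underline C(c,\rho)=\log\Big(\rho+\frac1{p_0}\Big)-\frac{1-c}{c}\log\frac{1-cp_0}{1-c}.\tag{12}$$

**Theorem 3.** *Under Assumption A,*

$$\underline C(c,\rho)\le\liminf\frac{\Psi^*}{kL}\le\limsup\frac{\Psi^*}{kL}<\log(1+\rho).$$

*Moreover, $\underline C>0$ and $\underline C\ge\log(1+\rho)-1$. In both cases of Theorem 1, the same bounds hold for $R^*$.*

*Proof:* See Appendix D. ∎

**Theorem 4.** *Let $\varepsilon<1/2$. In all dimensions,*

$$\log G^*\le2M\max\{L-q,0\}\log\Big(1+\frac{2\sqrt{\rho ML}}{1-2\varepsilon}\Big).\tag{13}$$

*In particular, $G^*=1$ for $L\le n-N$. Under Assumption A, $R^*\to0$ if $L\le q+o(M/\log M)$, whereas $\liminf R^*\ge\underline C>0$ if $(L-q)(\log M)/M\to\infty$.*

*Proof:* Given two codewords, choose $P\in\mathcal P$ that annihilates the first $\min\{L,q\}$ columns of their difference. Their output laws must be at total variation distance at least $1-2\varepsilon$. By (2), their remaining columns are at Frobenius distance at least $(1-2\varepsilon)/\sqrt\rho$. Comparing volumes in real dimension $2M\max\{L-q,0\}$ gives (13). The last assertion follows from Theorems 1 and 3. ∎

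The infinite-blocklength rate is symmetric in $M$ and $N$. The minimum blocklength, in contrast, is set by the number of channels that the receiver leaves unaddressed.

### D. Joint Dependence on SNR and Blocklength

**Theorem 5.** *Let Assumption A hold with $\beta\ge1$ and $\rho\ge1$. There is a constant $K_c$, depending only on $c$, such that*

$$\limsup\Big|R^*-\log(1+\rho)+\frac{c}{2\beta}\log\min\{\beta,\rho\}\Big|\le\frac{K_c}{\beta}.\tag{14}$$

*Proof:* See Appendix E. ∎

**Remark 2 (Comparison with unitary codebooks).** By (21) in Appendix A, a codebook of unitary codewords has limiting rate at most $C_U$. By (10), its loss is $\frac{c}{2\beta}(\log\rho+\mathcal O(1))$ for $\rho\ge1$. Theorem 5 shows that such codebooks are strictly suboptimal once $\rho/\beta$ exceeds a constant depending on $c$. For $\rho\ge1$, the threshold (11) therefore has the correct order in $\rho$.

## IV. Numerical Results

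The table evaluates (10) and (12), in nats. No simulation is involved. We take $c=1/2$, for which $\underline C=2\log\frac{1+\sqrt{1+2\rho}}2$.

| SNR | $\log(1+\rho)$ | $\underline C(1/2,\rho)$ | $\ell(\rho)$ |
|---|---|---|---|
| 0 dB | 0.693 | 0.624 | 0.019 |
| 10 dB | 2.398 | 2.053 | 0.462 |
| 20 dB | 4.615 | 4.053 | 1.473 |

At 10 dB and $\varepsilon<1/2$, the asymptotic rate jumps from zero to more than 85% of $\log(1+\rho)$ as $\beta$ crosses $1/2$. For large $\beta$, the remaining loss is about $0.46k^2$ nats per codeword.

## V. Conclusion

When every message must be protected and the blocklength grows in proportion to the number of channels, the Jacobi channel does not deliver its classical zero-outage rate. We characterized the rate that it does deliver, located the minimum blocklength, and evaluated the rate explicitly for long codes. Below the threshold (11), formula (6) still holds for $\beta>1-c$, but we have neither identified the maximizing spectrum nor proved that $\Psi^*/(kL)$ converges. The constant $K_0$ has not been optimized.

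## Appendix A: Proof of Theorem 1

Let $\Lambda_X(Y)=\log\mathbb E\,e^{2\langle UXV,Y\rangle}$, which is convex in $Y$. The output density in (4) and the information density are

$$\bar p_X(Y)=\pi^{-kL}e^{-\|Y\|_F^2-\|X\|_F^2+\Lambda_X(Y)},\qquad \imath(X;Y)=\log\frac{p_X(Y)}{\bar p_X(Y)}=2\langle X,Y\rangle-\Lambda_X(Y),\tag{15}$$

and $F(X)=\mathbb E\,\imath(X;X+W)$.

In all appendices, we write $f(B)=F(X)$ when $XX^H=\rho LB$. For $S\in\mathcal S$ we put $A=SS^H/L$. Then $\operatorname{Tr}A\le M$ and $F(\sqrt\rho PS)=f(PAP^H)$.

**Lemma 2.** *For $X\neq 0$, $t>0$, and every bi-invariant density $g$,*

$$\mathbb P\big(|\imath(X;X+W)-F(X)|>t\big)\le2e^{-t^2/(16\|X\|_F^2)},\tag{16}$$

$$F(X)\le\mathrm{KL}(p_X\|g),\tag{17}$$

$$f(B)\le kL\log(1+\rho)+\theta L\operatorname{Tr}(B-I).\tag{18}$$

*With $\widehat W(y)=\mathbb E[W\mid UXV+W=y]$,*

$$\nabla F(X)=2\,\mathbb E\,\widehat W(X+W),\qquad\|\nabla F(X)\|_F\le2\sqrt{kL}.\tag{19}$$

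*For $X=0$, the probability in (16) is zero and (17)–(19) remain valid.*

*Proof:* The function $\imath(X;\cdot)$ is $4\|X\|_F$-Lipschitz, so (16) is Gaussian concentration. Bi-invariance gives $\mathrm{KL}(p_X\|g)=F(X)+\mathrm{KL}(\bar p_X\|g)$, which proves (17). Taking $g$ with i.i.d. $\mathcal{CN}(0,1+\rho)$ entries gives (18).

Next, differentiate $F(X)=-\mathbb E\log\bar p_X(X+W)-kL\log(\pi e)$. The derivative in the subscript is a bi-invariant function of $X+W$. Its mean can therefore be computed under $\bar p_X$, where it is zero. The derivative in the argument is $-\nabla\log\bar p_X=2\widehat W$. Finally, $\|\widehat W\|_F$ is bi-invariant, so its mean is at most $\mathbb E\|W\|_F\le\sqrt{kL}$. ∎

Jensen's inequality and (18) give $\Psi^*\le kL\log(1+\rho)$.

The next lemma controls the distance between two codewords under all projections at once. For $\Delta\in\mathbb C^{M\times L}$, let $\tau(\Delta)=\min_{P\in\mathcal P}\|P\Delta\|_F^2$.

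**Lemma 3.** *Let $j=\lfloor\min\{L-q,k\}/2\rfloor\ge1$ and $D=(k-j)(L-q-j)$, so that $D\ge kj/2$. For fixed $\Delta_0$, standard Gaussian $Z$, and $a,\eta>0$,*

$$\mathbb P\big(\tau(\Delta_0+\eta Z)\le a\big)\le2^L\Big(\frac{eMa}{j\eta^2D}\Big)^D.\tag{20}$$

*Proof:* Put $r=q+j$ and $\Delta=\Delta_0+\eta Z$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Delta\Delta^H$, so that $\tau=\sum_{i>q}\lambda_i$. Let $e_r$ denote their elementary symmetric polynomials.

For a set $J$ of $r$ columns, let $\delta_J$ be the sum of the squared distances of the other columns from their span. As in [15], expanding Gram determinants gives

$$\sum_J\det(\Delta_J^H\Delta_J)=e_r,\qquad\sum_J\det(\Delta_J^H\Delta_J)\,\delta_J=(r+1)e_{r+1}.$$

Every set of $r+1$ indices contains at least $j+1$ indices above $q$, so $(j+1)e_{r+1}\le e_r\tau$. Since $e_r>0$ almost surely, some $J$ satisfies $\delta_J\le M\tau/j$.

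Given the columns in $J$, $\delta_J$ is the squared norm of a Gaussian vector of complex dimension $(M-r)(L-r)=D$, whose density is at most $(\pi\eta^2)^{-D}$. A ball of squared radius $b$ in $\mathbb C^D$ has volume at most $(\pi eb/D)^D$. A union bound over $J$ proves (20). ∎

In the rest of this appendix, constants may depend on $c,\beta,\rho,\varepsilon$.

### Step 1: Converse

Let $\mathcal T$ be the set of diagonal $k\times L$ matrices with entries in $k^{-1/2}\mathbb Z\cap[0,\sqrt{\rho ML}]$. Then $\log|\mathcal T|=\mathcal O(M\log M)$. Put $g=|\mathcal T|^{-1}\sum_{T\in\mathcal T}\bar p_T$.

Suppose $\|X\|_F^2\le\rho ML$. Rounding the singular values of $X$ down to this grid moves $X$ by at most one in Frobenius norm and does not increase its norm. By (15),

$$g(Y)\ge|\mathcal T|^{-1}e^{-2\|Y\|_F}\,\bar p_X(Y).$$

Apply (16) to $\imath$ and Markov's inequality to $\|Y\|_F$. Outside a set of $p_X$-probability at most $(1-\varepsilon)/4$, we obtain

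$$g(Y)\ge p_X(Y)\,e^{-F(X)-KM\log M}.$$

Fix a zero-outage code and $P\in\mathcal P$. Some decoder recovers each message with probability at least $(1-\varepsilon)/2$. If its input is drawn from $g$, it outputs $m$ with probability at least $\frac{1-\varepsilon}4e^{-F(\sqrt\rho PS_m)-KM\log M}$. These probabilities sum to at most one. Averaging over $P$ gives

$$\sum_me^{-\Psi(S_m)}\le e^{KM\log M}.\tag{21}$$

Hence $\log G^*\le\Psi^*+\mathcal O(M\log M)$.

### Step 2: The random codebook

Take $\eta=K_2\sqrt{\log M}/M$ in the first case of the theorem, with $K_2$ chosen below, and $\eta=M^{-1/2}$ in the second. Let $S^*$ maximize $\Psi$. Draw independent codewords

$$S_m=(1-2\eta)U_mS^*V_m+\eta Z_m,$$

where $U_m,V_m,Z_m$ are independent, $U_m,V_m$ are Haar, and $Z_m$ is standard Gaussian conditioned on $\|Z_m\|_F\le2\sqrt{ML}$. The conditioning event has probability at least $3/4$. Then $S_m\in\mathcal S$, and $S_m$ is within $4\eta\sqrt{ML}$ of $U_mS^*V_m$.

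For fixed $P$, the matrix $X_m=\sqrt\rho PS_m$ has a bi-invariant law. By (19),

$$\mathbb E\,e^{-F(X_m)}\le e^{-\Psi^*+K\eta M^2}.$$

Let $\mathcal A(X)=\{Y:\imath(X;Y)\ge F(X)-t\}$. By (16), we can choose $t=\mathcal O(M)$ so that $p_X(\mathcal A(X))\ge1-\varepsilon/3$ whenever $\|X\|_F^2\le\rho ML$.

For every fixed $Y$, the average of $e^{\imath(X;Y)}$ over an orbit is one. Markov's inequality on each orbit gives

$$\mathbb P\big(Y\in\mathcal A(X_m)\big)\le e^{-\Psi^*+K\eta M^2+t}=:\mu.\tag{22}$$

Take $G=\lfloor\varepsilon/(12\mu)\rfloor$, so that $G\le(1+\rho)^{kL}$. If $G<2$, the desired lower bound follows from $G^*\ge1$.

### Step 3: Expurgation and decoding

Let $\mathcal N\subset\mathcal P$ be a net of Frobenius mesh $\varepsilon/(3\sqrt{\rho ML})$ and size $e^{\mathcal O(M^2\log M)}$. Define

$$\xi_{ml}(P)=\mathbb P_W\big(X_m+W\in\mathcal A(X_l),\ \|X_m+W-X_l\|_F\le\|W\|_F\big).$$

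Call $m$ *good* if

$$\sum_{l\ne m}\min\{\xi_{ml}(P),M^{-3}\}\le\varepsilon/3\quad\text{for all }P\in\mathcal N,\tag{23}$$

$$\rho\,\tau(S_m-S_l)\ge12\log M\quad\text{for all }l\ne m.\tag{24}$$

Given $S_m$, the summands in (23) are independent and lie in $[0,M^{-3}]$. By (22), their means are at most $\mu$. Since $e^x\le1+2x$ on $[0,1]$, the Chernoff bound shows that (23) fails with probability at most

$$|\mathcal N|\,e^{-M^3\varepsilon/3+2M^3G\mu}\le|\mathcal N|\,e^{-M^3\varepsilon/6}\to0.$$

Condition (24) fails with probability at most $4G/3$ times the right side of (20), with $a=12(\log M)/\rho$.

- In the first case, $j$ has order $M$ and $D$ has order $M^2$. The base in (20) is at most $K/K_2^2$, so the probability tends to zero for large enough $K_2$.
- In the second case, the base is $\mathcal O(M^{-1}\log^3M)$ and $D(\log M)/M^2\to\infty$, so the probability again tends to zero.

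Thus some realization has at least $G/2$ good codewords, and we retain only those. For them, (24) gives $\xi_{ml}\le e^{-\|X_m-X_l\|_F^2/4}\le M^{-3}$, so the truncation in (23) has no effect.

For $P\in\mathcal N$, decode to the nearest $X_l$ among the retained $l$ with $Y\in\mathcal A(X_l)$. Every message has error probability at most $2\varepsilon/3$. For any other $P$, use the decoder of the nearest net point. By (2), this adds at most $\varepsilon/3$.

Lemma 1 now gives $\log G^*\ge\Psi^*-\mathcal O(\eta M^2+M)$, which proves both cases. ∎

## Appendix B: Proof of Proposition 1

We allow $\rho\ge0$. Let $X_0=\sqrt{\rho L}\,[I_k,0]$, $Y=UX_0V+W$, and $\Gamma=YY^H/L$.

### Step 1: Properties of $\nu_\rho$

In law, $\Gamma-(1+\rho)I$ has the same spectrum as

$$\big(WW^H/L-I\big)+\sqrt{\rho/L}\,\big(W_1+W_1^H\big),$$

where $W_1$ consists of the first $k$ columns of $W$. Computing second moments and using the limiting norms of Gaussian matrices, we find that $\nu_\rho$ has mean $1+\rho$, variance $\alpha(1+2\rho)$, and support in

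$$|x-1-\rho|\le3\sqrt\alpha+4\sqrt{\alpha\rho}\le5\sqrt{\alpha(1+\rho)}.\tag{25}$$

An atom of mass $a>0$ at zero would give $u\sim-\alpha a/z$ in (7), and hence $\alpha a=\alpha-1<0$. So there is no such atom. On $(0,\infty)$ the roots of (7) are locally bounded, so $\nu_\rho$ has density $\operatorname{Im}u(x+i0)/(\pi\alpha)$.

For $z=x>0$, the cubic takes the value $\rho$ at $u=-1$, and therefore has a real root at most $-1$. The product of its roots is $-\alpha/x$. Any nonreal root thus satisfies $|u|^2\le\alpha/x$, and

$$\frac{d\nu_\rho}{dx}\le\frac1{\pi\sqrt{\alpha x}}.\tag{26}$$

In particular, $\mathcal E_\alpha(\nu_\rho)$ is finite.

### Step 2: The limit

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\Gamma$. Lebesgue measure on $\mathbb C^{k\times L}$ induces the measure $a_{k,L}v(\lambda)\,d\lambda$, where $a_{k,L}$ is a constant and

$$v(\lambda)=\prod_i\lambda_i^{L-k}\prod_{i\ne j}|\lambda_i-\lambda_j|.$$

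Since $F_U=h(Y)-h(W)$, it suffices to prove for every $\rho\ge0$ that

$$h(Y)=\log a_{k,L}+kL\,\mathcal E_\alpha(\nu_\rho)+o(k^2).\tag{27}$$

For the upper bound, bi-invariance gives $h(Y)=h(\lambda)+\log a_{k,L}+\mathbb E\log v(\lambda)$. The eigenvalues are nonnegative with expected sum $k(1+\rho)$, so $h(\lambda)\le k\log(e(1+\rho))$. Truncate each logarithm in $\log v$ from below. The truncated expression converges in mean after division by $kL$, because the spectrum converges and $\|\Gamma\|$ is bounded almost surely and in mean square. Removing the truncation gives the upper bound in (27).

For the lower bound, let $t_i$ be the $i/k$-quantile of $\nu_\rho$. Consider the box

$$\lambda_i\in t_i+k^{-2}[2i-1,2i],\qquad 1\le i\le k,$$

of volume $k^{-2k}$. On this box, $\lambda_i\ge t_i$ and $\lambda_j-\lambda_i\ge t_j-t_i+k^{-2}$ for $j>i$. Points of the quantile cells $i\le j$ are at distance at most $t_j-t_{i-1}$. Compare (8) with $\log v$ cell by cell. The $\mathcal O(k)$ unmatched terms cost $\mathcal O(\log k)$ each, so on the box

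$$\log v\ge kL\,\mathcal E_\alpha(\nu_\rho)-o(k^2).$$

The box has probability at most one. Hence it contains the spectrum of $Y_0Y_0^H/L$ for some $Y_0$ with

$$-\log\bar p_{X_0}(Y_0)\ge\log a_{k,L}+kL\,\mathcal E_\alpha(\nu_\rho)-o(k^2).$$

Let $s(\cdot)$ denote the ordered singular values. By (15) and bi-invariance,

$$|\log\bar p_{X_0}(Y)-\log\bar p_{X_0}(Y_0)|\le\big(\|Y\|_F+\|Y_0\|_F+2\|X_0\|_F\big)\|s(Y)-s(Y_0)\|_2.$$

Both spectra converge to $\nu_\rho$ with bounded norms, so $\mathbb E\|s(Y)-s(Y_0)\|_2^2=o(k^2)$. The right side therefore has mean $o(k^2)$, which proves (27).

The Marčenko–Pastur law $\nu_0$ is the unique maximizer of $\mathcal E_\alpha(\nu)-\int x\,d\nu$ over probability measures on $[0,\infty)$ [22]. For $\rho>0$, the image of $\nu_\rho$ under $x\mapsto x/(1+\rho)$ has mean one and variance $\alpha(1-\theta^2)\ne\alpha$. Thus $\mathcal E_\alpha(\nu_\rho)-\log(1+\rho)<\mathcal E_\alpha(\nu_0)$, which completes (9).

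### Step 3: The expansion

Suppose $1+\rho\ge100\alpha$. By (25), $x\ge(1+\rho)/2$ on the support. By (25) and (26), the variable $(x-1-\rho)/\sqrt{\alpha(1+2\rho)}$ lies in $[-5,5]$ and has density at most one. Its energy $\Sigma_\rho$, defined as the double integral in (8), is therefore bounded. Taylor expansion of $\log x$ gives

$$\mathcal E_\alpha(\nu_\rho)=(1-\alpha)\log(1+\rho)-\frac\alpha2(1-\theta^2)+\frac\alpha2\log\big(\alpha(1+2\rho)\big)+\alpha\Sigma_\rho+\mathcal O(\alpha^{3/2}).$$

If $1+\rho<100\alpha$, then $\alpha>1/100$ and $\rho<100$. All terms are then bounded by (25) and (26), so the same formula holds. Subtracting the case $\rho=0$ proves (10).

Finally, substitute $z=1+\rho+\sqrt\alpha\,\omega$ and $u=\sqrt\alpha\,g$ in (7), and divide by $\alpha$. As $\alpha\to0$, the equation becomes $(1+2\rho)g^2+\omega g+1=0$. The standardized variable thus converges to the unit semicircle law for each fixed $\rho$. The bounds on its support and density imply $\Sigma_\rho-\Sigma_0\to0$. ∎

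## Appendix C: Proof of Theorem 2

Spreading the singular values of a codeword can increase $F$, but it also allows some projections to collect less energy. Lemma 4 bounds the second effect from below, and Lemma 5 controls the first. Both use the standard bounds on the extreme singular values of Gaussian matrices [23].

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. If $T$ is an $M\times M$ Hermitian matrix with eigenvalues $t_i$ and $\operatorname{Tr}T\ge0$, then*

$$\log\mathbb E_P\,e^{\operatorname{Tr}(PTP^H)}\ge\kappa\sum_i\min\Big\{\frac{\gamma^2t_i^2}M,\ \gamma|t_i|\Big\}-\log2.\tag{28}$$

*Consequently, for every $\delta\in(0,1]$,*

$$\log\mathbb E_P\,e^{\operatorname{Tr}(PTP^H)}\ge\kappa\big(\delta\gamma\|T\|_1-\delta^2M^2\big)-\log2.\tag{29}$$

*Proof:* Let $Z$ have density proportional to $e^{-\|Z\|_F^2/(2v)}$ on the traceless Hermitian matrices, with $v=\kappa_0\gamma^2/M$. For a small absolute $\kappa_0$, the set $\mathcal B=\{\|Z\|\le\gamma/2\}$ has probability at least $1/2$.

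If $\|Z\|\le\gamma$, then $(k/M)I+Z$ has trace $k$ and spectrum in $[0,1]$. It is therefore a convex combination of rank-$k$ orthogonal projections. Jensen's inequality and the unitary invariance of $Z$ give

$$\mathbb E_P\,e^{\operatorname{Tr}(PTP^H)}\ge e^{k\operatorname{Tr}T/M}\,\mathbb E\big[e^{\operatorname{Tr}(ZT)}\mathbb 1\{\|Z\|\le\gamma\}\big].$$

We may take $T$ diagonal. Put $u_i=\operatorname{sign}(t_i)\min\{v|t_i|,\gamma/4\}$, let $\bar u$ be the mean of the $u_i$, and set $Z_0=\operatorname{diag}(u)-\bar uI$. Then $\|Z_0\|\le\gamma/2$. Restrict the last expectation to $Z_0+\mathcal B$ and translate by $Z_0$. Since $\mathcal B$ is symmetric, the expectation is at least

$$\tfrac12\exp\Big(\operatorname{Tr}(Z_0T)-\frac{\|Z_0\|_F^2}{2v}\Big)\ge\tfrac12\exp\Big(\tfrac12\sum_iu_it_i-\bar u\operatorname{Tr}T\Big).$$

As $\bar u\le k/M$ and $\operatorname{Tr}T\ge0$, this proves (28). For (29), apply $\min\{a^2,a\}\ge\delta a-\delta^2$ with $a=\gamma|t_i|/M$. ∎

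**Lemma 5.** *There is an absolute constant $K_1$ such that, for $L\ge2k$ and $X=[\operatorname{diag}(x),0]$ with all $x_i\ge0$,*

$$\Big|\frac{\partial F}{\partial x_i}-\frac{2Lx_i}{L+x_i^2}\Big|\le K_1\sqrt k,\qquad1\le i\le k.\tag{30}$$

*Proof:* By continuity, assume that all $x_i>0$. Write $\Pi_X$ for the orthogonal projection onto the row space of $X$, and $X^+$ for its pseudoinverse.

Let $\widetilde W$ be obtained from $W(I-\Pi_X)$ by replacing all $k$ singular values by $\sqrt L$. Then $\widetilde WX^H=0$ and $\widetilde W\widetilde W^H=LI$. The singular value bounds for $k\times k$ and $k\times(L-k)$ Gaussian matrices show that $d=\|W-\widetilde W\|$ satisfies $\mathbb E\,d\le K\sqrt k$, with $K$ absolute.

Put $Y=X+W$ and $\widetilde Y=X+\widetilde W$. Then $\widetilde Y\widetilde Y^H=XX^H+LI$, and

$$E:=\widetilde W\Pi_{\widetilde Y}=L(\widetilde Y^+)^H,\qquad E_{ii}=\frac{Lx_i}{L+x_i^2}.$$

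The projections $\Pi_Y$ and $\Pi_{\widetilde Y}$ have equal rank almost surely, so

$$\|\Pi_Y-\Pi_{\widetilde Y}\|=\|\widetilde Y^+(\widetilde Y-Y)(I-\Pi_Y)\|\le d/\sqrt L.$$

Hence $\|W\Pi_Y-E\|\le2d$.

Given $Y$, draw $X'$ from the posterior for the uniform prior on the orbit of $X$, and set $W'=Y-X'$. Construct $d'$, $\widetilde Y'$, and $E'$ from $(X',W')$ in the same way. The function $\mathbb E[d'\mid Y]$ is bi-invariant, so its mean is unchanged if $X$ is itself drawn from the prior. In that case $(X',W')$ and $(X,W)$ have the same law. Therefore $\mathbb E\,d'=\mathbb E\,d$.

For matrices $Y_1,Y_2$ of full row rank,

$$Y_1^+-Y_2^+=Y_1^+(Y_2-Y_1)Y_2^+-(I-\Pi_{Y_1})(Y_2-Y_1)^H(Y_2Y_2^H)^{-1}.$$

The matrices $\widetilde Y$ and $\widetilde Y'$ have singular values at least $\sqrt L$, and $\|\widetilde Y-\widetilde Y'\|\le d+d'$. Thus $\|E-E'\|\le2(d+d')$, and

$$\|W'\Pi_Y-E\|\le2d+4d'.$$

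For unitary $V$ we have $\widehat W(YV)=\widehat W(Y)V$. Taking $V=2\Pi_Y-I$ gives

$$\widehat W(Y)=\widehat W(Y)\Pi_Y=\mathbb E[W'\Pi_Y\mid Y].$$

It follows that $\mathbb E\|\widehat W(Y)-E\|\le6\,\mathbb E\,d$. The diagonal entries of (19) now give (30). ∎

### Step 1: An upper bound for $f$

Let $\zeta=K_1\sqrt{\rho k/L}$. Since $(1+\rho)^2/\rho=\rho/\theta^2\ge4$, a sufficiently large $K_0$ in (11) ensures

$$L\ge2M,\qquad\kappa\gamma\theta\ge4\zeta,\qquad\kappa\gamma^2\theta^2L/M\ge4\rho.\tag{31}$$

Regard $f$ as a function of $y_i=\sqrt{b_i}$, where $b_i$ are the eigenvalues of $B$. By (30), $L^{-1}\partial f/\partial y_i$ is within $\zeta$ of $2\rho y_i/(1+\rho y_i^2)$. At $B=I$ the partial derivatives have a common value, which we call $2\theta'L$. Then $|\theta'-\theta|\le\zeta/2$, and so $\theta'\ge\theta/2$. Define

$$r(y)=f(B)-F_U-\theta'L\operatorname{Tr}(B-I).$$

Apply (17) with $g=\bar p_{X_0}$, where $X_0=\sqrt{\rho L}\,[I_k,0]$. This gives

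$$F(X)\le\|X\|_F^2+\|X_0\|_F^2-\mathbb E\,\Lambda_{X_0}(X+W).$$

Equality holds at $X_0$, so the two sides have the same gradient there. Convexity of $\Lambda_{X_0}$ yields

$$F(X)\le F_U+\langle\nabla F(X_0),X-X_0\rangle+\|X-X_0\|_F^2.$$

Using $2(y_i-1)\le b_i-1$ and $|y_i-1|\le|b_i-1|$, we obtain the quadratic bound

$$r(y)\le\rho L\sum_i(b_i-1)^2.$$

The derivative estimate also gives $\partial_ir\le2\zeta Ly_i$ for $y_i\ge1$, and $\partial_ir\ge-2\zeta L$ for $y_i\le1$. Resetting one coordinate to $1$ therefore decreases $r$ by at most $2\zeta L|b_i-1|$. Reset the coordinates with $\rho|b_i-1|>2\zeta$ and apply the quadratic bound to the result. With $\psi(x)=\min\{\rho x^2,2\zeta|x|\}$, we get

$$f(B)\le F_U+\theta'L\operatorname{Tr}(B-I)+L\sum_i\psi(b_i-1).\tag{32}$$

### Step 2: Averaging over the projection

Let $B=PAP^H$, and let $a_i$ be the eigenvalues of $A$. Apply Cauchy interlacing separately to the positive and the negative eigenvalues of $B-I=P(A-I)P^H$. Since $\psi(x)$ increases with $|x|$,

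$$\sum_i\psi(b_i-1)\le\sum_i\psi(a_i-1).$$

The matrix $T=\theta'L(I-A)$ has nonnegative trace. By (28) and (31),

$$\log\mathbb E_P\,e^{-\theta'L\operatorname{Tr}(B-I)}\ge L\sum_i\psi(a_i-1)-\log2.$$

Together with (32), this gives $\Psi(S)\le F_U+\log2$ for every $S\in\mathcal S$. A unitary $S$ has $\Psi(S)=F_U$. The limit of $R^*$ follows from Theorem 1 and Proposition 1. ∎

## Appendix D: Proof of Theorem 3

### Step 1: Lower bound

Let $S\in\mathcal S$ be random with a bi-invariant law, and suppose that $X=\sqrt\rho PS$ has a bounded density $\varphi$. Let $\widetilde X$ have density proportional to $\varphi e^{-F}$. Then

$$\Psi^*\ge-\log\mathbb E\,e^{-F(X)}=\mathbb E\,F(\widetilde X)-h(\widetilde X)-\mathbb E\log\varphi(\widetilde X).$$

Represent $\widetilde X$ by its singular values $s$ and independent Haar factors $U,V$, and let $Y=\widetilde X+W$. We have

$$\mathbb E\,F(\widetilde X)=I(\widetilde X;Y)-I(s;Y),\qquad I(s;Y)\le I(s;Y\mid U,V)\le k\log(1+\rho ML).$$

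Define $p>0$ by $h(\widetilde X)=kL\log(\pi e\rho p)$. Then $\mathbb E\|\widetilde X\|_F^2\ge\rho pkL$, and the entropy power inequality gives $I(\widetilde X;Y)\ge kL\log(1+\rho p)$. Therefore

$$\Psi^*\ge kL\log\frac{1+\rho p}{\pi e\rho p}-\mathbb E\log\varphi(\widetilde X)-\mathcal O(M\log M).\tag{33}$$

Now take $S$ uniform on the sphere $\|S\|_F^2=ML$. On the ball $\|X\|_F^2\le\rho ML$,

$$\varphi(X)=\frac{(ML-1)!}{(qL-1)!\,(\pi\rho ML)^{kL}}\Big(1-\frac{\|X\|_F^2}{\rho ML}\Big)^{qL-1}.$$

Stirling's formula and Jensen's inequality turn (33) into

$$\liminf\frac{\Psi^*}{kL}\ge\min_{0<p<1/c}\Big[\log\Big(\rho+\frac1p\Big)-\frac{1-c}c\log\frac{1-cp}{1-c}\Big].$$

The minimizer solves $(1-c)\rho p^2+p=1$, so it is $p_0\in(0,1)$. By $\log(1+x)\le x$,

$$\underline C\ge\log(\rho+1/p_0)+p_0-1.$$

The right side is at least $\log(1+\rho)-1$. It is also at least $\log(1+\rho p_0)>0$.

### Step 2: Strict upper bound

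Put $w=\|A-I\|_1/M$. By (18) and (29) with $T=\theta L(I-A)$,

$$\Psi(S)\le kL\log(1+\rho)-\kappa\big(\delta\gamma\theta LMw-\delta^2M^2\big)+\log2.$$

For any fixed $w_0>0$, a small $\delta$ gives a loss of order $M^2$, uniformly over $w\ge w_0$. If $\beta<1$, this covers all codewords, because $\operatorname{rank}A\le L$ forces $w\ge1-L/M$.

If $\beta\ge1$ and $w<w_0$, then $\|B^{1/2}-I\|_F^2\le\|B-I\|_1\le Mw_0$ for every $B=PAP^H$. By (19),

$$\Psi(S)\le F_U+2L\sqrt{\rho kMw_0}.$$

For small $w_0$, the strict inequality in (9) again gives a loss of order $M^2$. ∎

## Appendix E: Proof of Theorem 5

By Theorem 1, it suffices to estimate $\Psi^*$. For $\beta\le4$, the claim follows from Theorem 3, so assume $\beta>4$. Below, $K_c$ depends only on $c$, and the inequalities hold for all sufficiently large $M$.

Under $Y\mapsto\Gamma=YY^H/L$, Lebesgue measure induces $b_{k,L}(\det\Gamma)^{L-k}d\Gamma$, where $d\Gamma$ is Euclidean measure for the Frobenius norm. The Wishart normalization and Stirling's formula give

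$$b_{k,L}=\frac{(\pi L)^{kL}}{(2\pi)^{k(k-1)/2}\prod_{i=1}^k(L-i)!},\qquad\Big|\log b_{k,L}-kL\log(\pi e)-\frac{k^2}2\log L\Big|\le K_cM^2.\tag{34}$$

### Step 1: Upper bound

Let $B=PAP^H$ and $w=\|A-I\|_1/M$. Take $Y=UXV+W$ with $XX^H=\rho LB$. By (34),

$$f(B)\le h(\Gamma)+(L-k)\,\mathbb E\log\det\Gamma+\frac{k^2}2\log L+K_cM^2.$$

The tangent to the logarithm at $1+\rho$ gives

$$\mathbb E\log\det\Gamma\le k\log(1+\rho)+\theta\operatorname{Tr}(B-I).$$

A second-moment computation gives $\mathbb E\|\Gamma-I-\rho UBU^H\|_F^2=(k^2+2k\rho\operatorname{Tr}B)/L$. Since $\operatorname{Tr}B\le M$ and $\rho\ge1$,

$$m:=\mathbb E\|\Gamma-(1+\rho)I\|_1\le\rho Mw+k\sqrt{3\rho M/L}.$$

The trace-norm unit ball of the $k\times k$ Hermitian matrices has volume at most $(Kk^{-3/2})^{k^2}$, with $K$ absolute. This follows from Santaló's inequality, because the Gaussian norm bound shows that its polar, the spectral-norm ball, has volume at least $(K\sqrt k)^{-k^2}$. Comparing the law of $\Gamma$ with the density proportional to $e^{-k^2\|\Gamma-(1+\rho)I\|_1/m}$ gives

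$$h(\Gamma)\le k^2\log\big(Kmk^{-3/2}\big).$$

Combine these estimates and use $\sqrt\beta\,w+\rho^{-1/2}\le(1+\beta w)/\sqrt{\min\{\beta,\rho\}}$. We obtain

$$f(B)\le kL\log(1+\rho)-\frac{k^2}2\log\min\{\beta,\rho\}+\theta(L-k)\operatorname{Tr}(B-I)+k^2\log(1+\beta w)+K_cM^2.$$

Apply (29) with $\delta=1$ and $T=\theta(L-k)(I-A)$. Since $\theta\ge1/2$, the trace term contributes at most $-\beta wM^2/K_c+K_cM^2$ to $\Psi(S)$. This absorbs $k^2\log(1+\beta w)$, and hence

$$\Psi^*\le kL\log(1+\rho)-\frac{k^2}2\log\min\{\beta,\rho\}+K_cM^2.$$

### Step 2: Lower bound

If $\rho\le\beta$, the matching bound follows from $\Psi^*\ge F_U$ and Proposition 1.

Suppose $\rho>\beta$. Let $Z$ be an $M\times M$ Hermitian matrix with density proportional to $e^{-9M\|Z\|_F^2/2}$, conditioned on $\|Z\|\le1$. The probability of this event tends to one. With an independent Haar matrix $V$, take

$$A=I-\frac{I-Z}{2\beta},\qquad S=\sqrt L\,[A^{1/2},0]\,V.$$

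Then $(1-1/\beta)I\preceq A\preceq I$. So $S\in\mathcal S$, and its law is bi-invariant.

The density of $B=PAP^H$ is at most $2(18M\beta^2/\pi)^{k^2/2}$. The density $\varphi$ of $\sqrt\rho PS$ equals the density of $B$ divided by $\rho^{kL}b_{k,L}(\det B)^{L-k}$. By (34) and $\det B\ge(1-1/\beta)^k$,

$$-\log\varphi\ge kL\log(\pi e\rho)-\frac{k^2}2\log\beta-K_cM^2.$$

Insert this in (33), and use $1+\rho p\ge\rho p$ and $kL\log(1+1/\rho)\le kL/\beta$. We obtain

$$\Psi^*\ge kL\log(1+\rho)-\frac{k^2}2\log\beta-K_cM^2.$$

Dividing the upper and lower bounds by $kL$ proves (14). ∎
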